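# The Sample Complexity of Prediction Intervals under an Exact Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples are needed to learn prediction intervals that nearly match the accuracy of the best predictor in a class and are, on average, no larger. No slack is allowed in the size. Let $d$ be the VC dimension of the class under the interval 0/1-loss, let $\alpha\le1/4$ be the error of the benchmark, and let $\epsilon$ and $\delta$ be a small excess error and failure probability. Write $p=\alpha+\epsilon$. For randomized predictors that may return an empty interval, the worst-case sample complexity is
$$\Theta\Big(\frac{p\,\big(d\log(1/p)+\log(1/\delta)\big)}{\epsilon^2}\Big)$$
when the error level is given. When the budget is given instead, it grows by $\Theta(\log(1/\delta)/\epsilon^2)$. The upper bounds assume that an empirical minimum is attained, but assume nothing about the tails or the complexity of the interval sizes. The lower bounds hold for all learners.

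Empirical risk minimization does not achieve these rates. For linear intervals with $\alpha=0$ and constant $\delta$, any method that commits to one member of the class needs $\Omega(d/\epsilon^2)$ examples. Given $\alpha$, a randomized combination of two members needs only $O(d\log(1/\epsilon)/\epsilon)$. Our results are statistical, and we make no claim of polynomial running time.

## 1 Introduction

A prediction interval should contain the label, and it should be short. Rosenfeld, Mansour and Yom-Tov [16] cast this tradeoff as a learning problem: minimize the error over a class $\mathcal F$ of interval predictors subject to a budget on the average size, or minimize the size subject to a bound on the error. They proposed constrained empirical risk minimization (ERM) and bounded the VC dimension $d$ of the interval loss.

Their bound shows that the error generalizes. For the size they appeal to standard concentration bounds, and this leaves three difficulties. Sizes can be heavy-tailed. The dimension $d$ does not prevent them from being overfitted. Finally, even bounded sizes can be estimated from $m$ examples only to within about $m^{-1/2}$. Paying for that uncertainty in accuracy is costly when the target error is small, as it usually is for prediction intervals.

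We show that $d$ alone nevertheless suffices to meet the budget exactly, and we determine the worst-case number of examples up to constant factors. With $p=\alpha+\epsilon$, and under the conventions of Sec. 3, the results are as follows.

| Task | Examples |
|---|---|
| Fixed error | $\Theta\big(p\,(d\log\frac1p+\log\frac1\delta)/\epsilon^2\big)$ |
| Fixed budget | $\Theta\big((p\,d\log\frac1p+\log\frac1\delta)/\epsilon^2\big)$ |
| Either task, using one linear predictor, $\alpha=0$ | $\Omega(d/\epsilon^2)$ |

Three consequences stand out. First, the fixed-error lower bound holds even if the input distribution, and hence the size of every predictor, is known. In the worst case, not knowing the sizes therefore costs only a constant factor. Second, the two formulations of [16] have different sample complexities. Third, ERM is suboptimal by a polynomial factor already for linear intervals.

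Our method uses the fact that the size of an interval is visible at test time. Given two accurate predictors, we can occasionally return the shorter of their intervals. This costs little accuracy, and it saves size exactly where the two disagree. Disagreement is also the source of the noise in comparing their sizes, so the saving can be made to cancel the noise. To prevent overfitting, we include the test input among the points on which sizes are measured.

Sec. 2 reviews earlier work and Sec. 3 defines the two tasks. Sec. 4 describes the method. Sec. 5 proves the upper and lower bounds, and Sec. 6 discusses their scope.

## 2 Related Work

Scott and Nowak [17] studied minimum-volume sets under a known reference measure, where sizes need no estimation. For prediction intervals, the analysis of [16] was extended by Chen et al. [6] and Bai et al. [3]. These works control the size by uniform convergence. This requires conditions on the tails and the complexity of the size functions, and in general leaves an additive excess size of order $m^{-1/2}$. Gao et al. [7] prove volume optimality relative to unions of intervals, using an estimate of the conditional distribution when there are covariates. We are not aware of earlier matching bounds for an exact budget, or of bounds that use only $d$.

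In binary classification the factor $\log(1/p)$ is in general necessary for proper learners [4, 9], but improper learners can remove it [8, 15]. Our hard class is of the kind used in those lower bounds for proper learners. Under a budget, it is hard for every learner.

Our method draws on three known ideas. Adding a second hypothesis to an empirical minimizer, to obtain a negative term that cancels noise, goes back to Audibert's star algorithm [2]; see also [13]. Bousquet and Zhivotovskiy [5] use a related device for classification with abstention. Treating the test input symmetrically with the training inputs is the principle behind conformal prediction [18] and one-inclusion prediction [11]. Converting leave-one-out bounds into high-probability bounds with a forward and a backward martingale is due to Aden-Ali et al. [1], and Lemma 2 is a version of their argument. A similar phenomenon, improper learning without uniform convergence, occurs in adversarially robust learning [14].

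## 3 Fixed Error vs. Fixed Budget

Let $D$ be a distribution on $\mathcal X\times\mathbb R$. An interval predictor $f$ maps each $x$ to a closed bounded interval, possibly empty, of length $|f(x)|$. Define
$$\mathrm{err}(f)=\mathbb P[y\notin f(x)],\qquad \mathrm{size}(f)=\mathbb E|f(x)|.$$
A randomized predictor uses fresh randomness for each test point, and both quantities average over it.

Let $\mathcal F$ be a class of deterministic predictors. Let $d\ge1$ be the VC dimension of its *error sets* $\{(x,y):y\notin f(x)\}$. The benchmarks are
$$B^*(\alpha)=\inf_{f\in\mathcal F:\ \mathrm{err}(f)\le\alpha}\mathrm{size}(f),\qquad \alpha^*(B)=\inf_{f\in\mathcal F:\ \mathrm{size}(f)\le B}\mathrm{err}(f).$$
A learner receives $m$ i.i.d. examples and returns a randomized predictor $h$, not necessarily in $\mathcal F$.

**Fixed error.** The learner is given $\alpha$. For every $D$ under which some $f\in\mathcal F$ has error at most $\alpha$, it must achieve, with probability at least $1-\delta$,
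$$\mathrm{err}(h)\le\alpha+\epsilon\quad\text{and}\quad\mathrm{size}(h)\le B^*(\alpha).$$

**Fixed budget.** The learner is given $B$. For every $D$ it must achieve, with probability at least $1-\delta$,
$$\mathrm{size}(h)\le B\quad\text{and, if }\alpha^*(B)\le\alpha,\quad\mathrm{err}(h)\le\alpha^*(B)+\epsilon.$$

Throughout, $0\le\alpha\le1/4$, $0<\epsilon\le1/128$ and $0<\delta\le1/8$. The letter $C$ denotes a large absolute constant. We make the usual measurability assumptions. For the fixed-error task we also assume that the minimum in Eq. (1) below is attained, as it is for finite and for linear classes. Without this assumption, the proof gives size at most $B^*(\alpha)+\eta$ for any prescribed $\eta>0$, from the same number of examples.

The dimension $d$ gives no uniform control of sizes. For each finite $A\subset\mathbb N$, let $f_A(x)=[2k_A,\,2k_A+\mathbb 1\{x\notin A\}]$, where the $k_A$ are distinct integers. These predictors cover disjoint sets, so $d=1$. Yet if $x$ is uniform on a large finite set, some member has size $0$ on the sample and expected size close to $1$.

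Randomization is unavoidable when $\epsilon<\alpha$. Take two inputs of masses $1/2\pm\eta$. At both, let $y=1$ with probability $\alpha/(1/2+\eta)$ and $y=0$ otherwise. Let $\mathcal F$ contain the two predictors that return $[0,1]$ at one input and $\{0\}$ at the other. For small $\eta$, a successful deterministic interval predictor must cover $[0,1]$ at the lighter input only. No fixed sample size identifies that input as $\eta\to0$.

## 4 Method

Split $m=4n$ examples into a sample $S$ of size $n$, a sequence $z_1,\dots,z_{2n}$, and a sample $V$ of size $n$. Write $U_t=\{z_1,\dots,z_t\}$. The method uses only the labels of $S$.

To break ties, every example, including each test point, receives an independent uniform *tag* $\omega\in[0,1]$. Pairs (size, tag) are ordered lexicographically. For such a pair $\tau$, the *trimmed* predictor $f^\tau$ returns $\emptyset$ if $(|f(x)|,\omega)>\tau$, and returns $f(x)$ otherwise.

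### 4.1 Learning Objectives

A *pool* $P$ is a finite set of tagged examples. A *candidate* for $P$ is a predictor $f^\tau$, with $f\in\mathcal F$, that trims at most $8\epsilon n$ points of $P$. A *pool rule* assigns a random interval to each point of $P$. It may use $S$ and the inputs and tags in $P$, but not the labels or the order of $P$.

**The fixed-error rule.** Set $\lambda=\epsilon/(\alpha+4\epsilon)\le1/4$. Let $\mathcal G$ consist of the members of $\mathcal F$ with error at most $\alpha+\epsilon$ on $S$, and consider only candidates built from $\mathcal G$. (If there are none, return $\emptyset$.) Choose a *leader*
$$g\in\arg\min_{g}\ \sum_{z\in P}|g(z)|. \tag{1}$$
Then choose a *challenger* $g'$ that attains at least $2/3$ of the supremum, over candidates, of
$$\sum_{z\in P}\big(|g(z)|-|g'(z)|\big)_+ . \tag{2}$$
At $z$, return the shorter of $g(z)$ and $g'(z)$ with probability $4\lambda$, and return $g(z)$ otherwise.

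The challenger may have an enormous average size. It only needs to be accurate, and to undercut the leader as much as possible.

**The fixed-budget rule.** Among the candidates $f^\tau$ whose average size on $P$ is at most $B$, choose one for which $f$ has the least error on $S$. At $z$, return $f^\tau(z)$ with probability $1-4\epsilon$, and $\emptyset$ otherwise. If there is no such candidate, return $\emptyset$. This rule does not use $\alpha$.

### 4.2 From Pools to a Batch Predictor

A pool rule defines a predictor $h^\circ$. Given a tagged test point $z$, draw $t$ uniformly from $\{n+1,\dots,2n\}$, apply the rule to $U_{t-1}\cup\{z\}$, and return the interval assigned to $z$.

Finally, we remove the largest intervals. Run $h^\circ$ independently on each point of $V$ and record the pairs (size, tag). The output $h$ is $h^\circ$ trimmed at the $\lceil10\epsilon n\rceil$-th largest pair.

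## 5 Theoretical Analysis

The analysis has three parts.

**Upper bounds:** Sec. 5.1 transfers inequalities from pools to the population, and applies this to both rules.

**Lower bounds:** Sec. 5.2 shows that no learner does better in the worst case.

**One predictor vs. two:** Sec. 5.3 shows that when the sizes have low complexity, the fixed-error rule needs to be run only once. It also shows that a single member of the class does not suffice.

### 5.1 Upper Bounds

We use two lemmas, proved in the supplementary material. Write $D_t$ for the empirical distribution of the first $t$ points of an i.i.d. sequence from $D$.

**Lemma 1.** *Let $\mathcal A$ have VC dimension at most $d$, let $\rho,\lambda\in(0,1/2]$, and let $n\ge C(d\log\frac1\rho+\log\frac1\delta)/(\lambda^2\rho)$. With probability at least $1-\delta$,*
$$|D_t(A)-D(A)|\le\lambda\max\{D(A),\rho\}\qquad\text{for all }A\in\mathcal A,\ n\le t\le2n.$$

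Now fix $S$ and a pool rule. Let $\phi$ be a function of a tagged example and an interval. Let $\phi(z;P)$ be its expected value when the interval is the one assigned to $z$ in $P$. Define
$$\mathrm{Pool}[\phi]=\frac1n\sum_{t=n+1}^{2n}\frac1t\sum_{z\in U_t}\phi(z;U_t),\qquad \mathrm{Pop}[\phi]=\frac1n\sum_{t=n+1}^{2n}\mathbb E_z\,\phi(z;U_{t-1}\cup\{z\}).$$
Thus $\mathrm{Pop}[\phi]$ is the expectation of $\phi$ when $h^\circ$ is applied to a fresh example.

**Lemma 2.** *If $\phi$ takes values in $[0,1]$ and $\theta\in(0,1]$, then with probability at least $1-4e^{-\theta\epsilon n/16}$,*
$$|\mathrm{Pop}[\phi]-\mathrm{Pool}[\phi]|\le\theta\,\mathrm{Pool}[\phi]+\epsilon. \tag{3}$$

The next lemma handles unbounded sizes. In it, $w$ denotes the length of the assigned interval and $L$ its 0/1-loss.

**Lemma 3.** *Let $\lambda\in[\epsilon,1/4]$ and $n\ge C\log(\lambda/(\epsilon\delta))/(\lambda\epsilon)$. Fix $b>0$ and a function $v$ from tagged examples to $[0,b]$. With probability at least $1-\delta$, both of the following hold.*

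*(a) $\mathrm{err}(h)\le(1+\lambda)\mathrm{Pool}[L]+21\epsilon$.*

*(b) If*
$$\mathrm{Pool}\big[\,w-v+\lambda|w-v|\,\big]\le0, \tag{4}$$
*then $\mathrm{size}(h)\le\mathbb Ev+2\epsilon b$.*

*Proof.* Let $M$ be the size at which $h^\circ$ is trimmed, and let $q$ be the probability that a test point is trimmed. Then $q$ is distributed as the $\lceil10\epsilon n\rceil$-th smallest of $n$ uniform variables. By Chernoff's bound, $5\epsilon\le q\le20\epsilon$ except with probability $2e^{-\epsilon n}$. Trimmed intervals have length at least $M$ and the others at most $M$, so
$$\mathrm{size}(h)=\mathrm{Pop}[\min(w,M)]-qM. \tag{5}$$

Define the $[0,1]$-valued functions
$$\phi_+=\frac{(\min(w,b)-v)_+}{b},\qquad\phi_-=\frac{(v-w)_+}{b},\qquad\phi_j=\frac{(\min(w,2^{j+1}b)-2^jb)_+}{2^jb}\quad(j\ge0).$$
Since $v\le b$, for every integer $k\ge0$,
$$\min(w,2^kb)-v=b\phi_+-b\phi_-+\sum_{j<k}2^jb\,\phi_j . \tag{6}$$
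With $k=\infty$ the right side is $w-v$, and it becomes $|w-v|$ if the sign of $\phi_-$ is reversed.

Let $J=\lfloor\log_2(1/\epsilon)\rfloor$. Apply Lemma 2 to $L$, $\phi_+$ and $\phi_-$ with $\theta=\lambda$. Apply it to each $\phi_j$, $j\le J$, with $\theta_j=\max(\lambda,2^j\epsilon)\le1$. At most $\log_2(2\lambda/\epsilon)$ of the $\theta_j$ equal $\lambda$, and the remaining ones double at each step. The total failure probability is therefore $O(\log(2\lambda/\epsilon))\,e^{-\lambda\epsilon n/16}\le\delta/2$.

Assume all these events hold. Part (a) follows from $\mathrm{err}(h)\le\mathrm{Pop}[L]+q$.

For (b), Eq. (4) gives $\mathrm{Pool}[w]\le b$. Since $\phi_j\le w/(2^{j+1}b)$, we have $\mathrm{Pool}[\phi_j]\le2^{-j-1}$. Hence
$$\mathrm{Pop}[\phi_j]\le(1+\lambda)\mathrm{Pool}[\phi_j]+2\epsilon\qquad(j\le J). \tag{7}$$
In particular, the event $w\ge2^{J+1}b$ has population probability at most $\mathrm{Pop}[\phi_J]<5\epsilon\le q$. So $M<2^{J+1}b$.

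Let $k\le J+1$ be the least nonnegative integer with $2^kb\ge M$. Then $\sum_{j<k}2^jb\le2M$. Take $\mathrm{Pop}$ in Eq. (6), apply Eqs. (3) and (7), and add the nonnegative pool terms with $j\ge k$. This gives
$$\mathrm{Pop}[\min(w,M)]-\mathbb Ev\ \le\ \mathrm{Pool}\big[w-v+\lambda|w-v|\big]+2\epsilon b+4\epsilon M .$$
The claim follows from Eqs. (4) and (5), since $q\ge5\epsilon$. ∎

**Theorem 4.** *Let $p=\alpha+\epsilon$. Under the conventions of Sec. 3, for every class whose error sets have VC dimension $d$:*

*(a) The fixed-error task can be solved with $O\big(p\,(d\log\frac1p+\log\frac1\delta)/\epsilon^2\big)$ examples.*

*(b) The fixed-budget task can be solved with $O\big((p\,d\log\frac1p+\log\frac1\delta)/\epsilon^2\big)$ examples.*

*Proof.* It suffices to obtain excess error $O(\epsilon)$ and failure probability $O(\delta)$, and then rescale both parameters.

Let $\rho=\alpha+4\epsilon$. Apply Lemma 1 to the error sets with parameters $\rho$ and $\epsilon/\rho$, both on $S$ and on $z_1,\dots,z_{2n}$. It yields the following.

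> $(*)$ If $\mathrm{err}(f)\le\rho$, then the errors of $f$ on $S$ and on every $U_t$, $n\le t\le 2n$, are within $\epsilon$ of $\mathrm{err}(f)$. If $f$ has error at most $\alpha+3\epsilon$ on $S$, then $\mathrm{err}(f)\le\rho$.

*(a) Error.* Here $\lambda/\epsilon=1/\rho$ and $\lambda\epsilon=\epsilon^2/\rho$, so $n$ is large enough for Lemma 3. By $(*)$, $\mathcal G$ contains every $f$ with $\mathrm{err}(f)\le\alpha$, and each member of $\mathcal G$ has error at most $\alpha+3\epsilon$ on each $U_t$. Trimming adds at most $8\epsilon$. The challenger is used with probability at most $4\lambda$, so
$$\mathrm{Pool}[L]\le(1+4\lambda)(\alpha+11\epsilon).$$
Since $\lambda(\alpha+11\epsilon)\le3\epsilon$, Lemma 3(a) gives $\mathrm{err}(h)\le\alpha+50\epsilon$.

*(a) Size.* We may assume $B^*(\alpha)<\infty$. Fix $\eta>0$ and $f_*\in\mathcal F$ with $\mathrm{err}(f_*)\le\alpha$ and $\mathrm{size}(f_*)\le B^*(\alpha)+\eta$. Choose $\tau=(b_0,\omega_0)$ so that $f_*^\tau$ trims a set of probability exactly $2\epsilon$. Put
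$$v(z)=|f_*^\tau(z)|+\eta,\qquad b=b_0+\eta.$$
Then $v\le b$. Every trimmed interval has length at least $b_0$, so
$$\mathbb Ev+2\epsilon b\le\mathrm{size}(f_*)+2\eta. \tag{8}$$

By Chernoff's bound, except with probability $e^{-\epsilon n}$, the predictor $f_*^\tau$ trims at most $8\epsilon n$ points of $U_{2n}$. It is then a candidate for every $U_t$. Fix such a pool, with leader $g$ and challenger $g'$, and form the sums over the pool
$$A=\sum(|g|-v)_+,\qquad A'=\sum(v-|g|)_+,\qquad\Gamma=\sum(|g|-|g'|)_+ .$$
Eq. (1) gives $A\le A'$. This remains true if the leader minimizes the average size only to within $\eta$. Eq. (2) gives $\Gamma\ge\frac23A$. Averaging over the randomness of the rule,
$$\sum\mathbb E(w-v)=A-A'-4\lambda\Gamma,\qquad\sum\mathbb E|w-v|\le A+A'+4\lambda\Gamma .$$
Since $\lambda\le1/4$,
$$\sum\mathbb E\big[w-v+\lambda|w-v|\big]\le(1+\lambda)A-(1-\lambda)A'-4\lambda(1-\lambda)\Gamma\le2\lambda A-3\lambda\Gamma\le0 .$$
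So Eq. (4) holds. Lemma 3(b) and Eq. (8) give $\mathrm{size}(h)\le B^*(\alpha)+3\eta$. With an exact leader, neither the learner nor the bound on the failure probability depends on $\eta$. Letting $\eta\downarrow0$ proves (a).

*(b) Size.* The rule guarantees $\mathrm{Pool}[w]\le(1-4\epsilon)B$ for every $D$. Use Lemma 3 with $\lambda=\epsilon$ and $v\equiv b=B/(1+2\epsilon)$. The left side of Eq. (4) is at most
$$(1+\epsilon)(1-4\epsilon)B-(1-\epsilon)b\le0.$$
Hence $\mathrm{size}(h)\le(1+2\epsilon)b=B$. If $B=0$, use any $b>0$ and let $b\downarrow0$.

*(b) Error.* Suppose $\alpha^*=\alpha^*(B)\le\alpha$. Fix $f_*$ with size at most $B$ and error at most $\alpha^*+\epsilon$. The sets $\{|f_*|>s\}$ are nested, so they have VC dimension at most $1$. Lemma 1 with parameters $1/2$ and $\epsilon$ gives
$$D_t(|f_*|>s)\le D(|f_*|>s)+\epsilon\qquad\text{for all }s\ge0,\ n\le t\le2n.$$
Trim the $\lceil\epsilon t\rceil\le8\epsilon n$ largest intervals of $f_*$ on $U_t$. The average size on $U_t$ is then at most
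$$\int_0^\infty\big(D_t(|f_*|>s)-\epsilon\big)_+\,ds\le\mathrm{size}(f_*)\le B .$$
Thus $f_*$ is feasible in every pool. By $(*)$, the selected $f$ has error at most $\alpha^*+2\epsilon$ on $S$, and hence at most $\alpha^*+4\epsilon$ on the pool. Trimming and empty outputs add at most $12\epsilon$. Lemma 3(a) now gives $\mathrm{err}(h)\le\alpha^*+38\epsilon$. ∎

Running the fixed-error learner at level $\alpha-\epsilon$ moves all the slack into the benchmark.

**Corollary 4.1.** *For $\epsilon\le\alpha$, if some $f\in\mathcal F$ has error at most $\alpha-\epsilon$, then $O\big(\alpha(d\log\frac1\alpha+\log\frac1\delta)/\epsilon^2\big)$ examples suffice for $\mathrm{err}(h)\le\alpha$ and $\mathrm{size}(h)\le B^*(\alpha-\epsilon)$ with probability at least $1-\delta$.*

### 5.2 Lower Bounds

**Theorem 5.** *For every $d\ge1$ there is a class, with error sets of VC dimension $d$ and sizes in $[0,1]$, for which both bounds of Theorem 4 are necessary up to constant factors. This holds for learners that return arbitrary randomized sets. The bound in (a) is necessary even if the input distribution is known.*

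*Proof.* Let $\mathcal X=[d]\times\mathbb N$. For $j\in\mathbb N^d$, let $f_j$ return $\{0\}$ at the $d$ *special* inputs $(i,j_i)$, and $[0,1]$ elsewhere. A shattered set has at most one point in each block $i$, and one point per block can be shattered. So the VC dimension is $d$.

*The bound common to both tasks.* Put
$$N=\Big\lfloor\frac{3}{4(\alpha+16\epsilon)}\Big\rfloor\ge2,\qquad\nu_0=\alpha N,\qquad\nu_1=(\alpha+16\epsilon)N\in[\tfrac12,\tfrac34].$$
For $j\in[N]^d$, define $D^j$ as follows. The input is uniform on $[d]\times[N]$. The label is uniform on $(0,1]$ with probability $\nu(x)$, and is $0$ otherwise. Here $\nu=\nu_0$ at special inputs and $\nu=\nu_1$ elsewhere. Then $f_j$ has error $\alpha$ and size $B=1-1/N$. In either task, success implies $\mathrm{size}(h)\le B$ and $\mathrm{err}(h)\le\alpha+\epsilon$.

Let $r(x)$ be the expected Lebesgue measure of $(0,1]\setminus h(x)$, and let $r_*$ be the indicator of the special inputs. Success implies
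$$\mathbb E[r-r_*]\ge0,\qquad\mathbb E[\nu\,(r-r_*)]\le\epsilon .$$
Subtract $(\nu_0+\nu_1)/2$ times the first inequality from the second. This gives $8\epsilon N\,\mathbb E|r-r_*|\le\epsilon$, that is, $\sum_x|r(x)-r_*(x)|\le d/8$.

Estimate $j_i$ by a maximizer of $r(i,\cdot)$ over $[N]$. Each wrong estimate contributes at least $1$ to the last sum. So a successful learner recovers $j$ to within Hamming distance $d/8$.

A Hamming ball of this radius contains at most $2^{0.55d}N^{d/8}\le N^{0.7d}$ vectors. Let $\bar D$ be the distribution with $\nu\equiv\nu_1$. Then
$$\mathrm{KL}(D^j\,\|\,\bar D)\le\frac{(\nu_1-\nu_0)^2}{N\nu_1(1-\nu_1)}=O(\epsilon^2/p).$$
Fano's inequality, for uniform $j$, gives
$$m\cdot O(\epsilon^2/p)\ge0.3(1-\delta)\,d\log N-\log2. \tag{9}$$

The learner also distinguishes $j=(1,\dots,1)$ from $j=(2,\dots,2)$, with both error probabilities at most $\delta$. The Hellinger affinity of these two distributions is $1-\frac2N(1-\beta)$, where $\beta$ is the affinity of $\mathrm{Bernoulli}(\nu_0)$ and $\mathrm{Bernoulli}(\nu_1)$. We have $\beta\ge1/4$ and $1-\beta=O(\epsilon^2N^2)$, so the affinity is at least $e^{-O(\epsilon^2/p)}$. Le Cam's inequality gives
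$$2\delta\ge\tfrac12e^{-O(m\epsilon^2/p)}.$$
Hence $m=\Omega(p\log(1/\delta)/\epsilon^2)$. Combining this with Eq. (9) and $\log N=\Omega(\log(1/p))$ proves the bound in (a), for both tasks.

*The extra term for a fixed budget.* Let $B=1/2$. Use only the input $(1,1)$, with label $0$, and the input $(1,2)$, with a uniform label on $(0,1]$.

If $(1,2)$ has mass $1/2$, then $\alpha^*(B)=0$, and success requires $r(1,2)\le2\epsilon$. If it has mass $1/2+4\epsilon$, any such output has size at least $(1/2+4\epsilon)(1-2\epsilon)>B$. The learner must therefore distinguish these two coins with error probabilities at most $\delta$. This takes $\Omega(\log(1/\delta)/\epsilon^2)$ examples. ∎

### 5.3 One Predictor vs. Two

The general method solves an optimization problem for each test point. For the fixed-error task this is unnecessary when the sizes have low complexity.

**Theorem 6.** *Suppose also that the sets $\{x:|f(x)|>s\}$, for $f\in\mathcal F$ and $s\ge0$, have VC dimension $O(d)$. Then the bound of Theorem 4(a) is achieved by computing one leader and one challenger on $U_{2n}$ and using them for all test points, with the same randomization and final trimming.*

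*Proof.* Let $\mathrm{Pop}$ denote expectation for this new $h^\circ$, and let $\mathrm{Pool}$ denote the average over $U_{2n}$. Consider the Boolean combinations of a bounded number of error sets, sets $\{|f|>s\}$ and $\{|f|\ge s\}$, and sets $\{\omega>\omega_0\}$. They form a family of VC dimension $O(d)$. Lemma 1, with parameters $\rho=\alpha+4\epsilon$ and $\lambda/2$, gives
$$|D(A)-D_{2n}(A)|\le\lambda D_{2n}(A)+\epsilon \tag{10}$$
for all sets $A$ in this family.

For either outcome of the rule's coin, $w$ equals $|g|$ or $\min(|g|,|g'|)$. The functions $\phi_+$, $\phi_-$ and $\phi_j$ are averages over $s$ of the indicators of $\{v\le s<w\}$, $\{w\le s<v\}$ and $\{w>s\}$, respectively. These sets belong to the family. Averaging Eq. (10) therefore gives Eq. (3), with $\theta=\lambda$, for all these functions. The proofs of Lemma 3(b) and of the size bound in Theorem 4(a) now apply unchanged.

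By Eq. (10), $g$ and $g'$ each have error at most $(1+\lambda)(\alpha+11\epsilon)+\epsilon$. Hence
$$\mathrm{err}(h)\le\mathrm{err}(g)+4\lambda\,\mathrm{err}(g')+20\epsilon=\alpha+O(\epsilon).\qquad∎$$

Let $\mathcal F_{\rm lin}$ be the class of intervals with affine endpoints on $\mathbb R^{2k}$, where an interval is empty if its endpoints cross. Its error sets are unions of two halfspaces, and the sets $\{|f|>s\}$ are halfspaces. Theorem 6 thus applies with $d=O(k)$. At $\alpha=0$ it requires $O\big((k\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ examples.

Call a predictor *single-member* if it draws $f\in\mathcal F$ without looking at the test input, and then returns either $f(x)$ or $\emptyset$ by an arbitrary rule. This includes ERM, the linear surrogate method of [16], and all trimmed versions and mixtures of their outputs.

**Theorem 7.** *For $\mathcal F_{\rm lin}$ and $\alpha=0$, any learner that returns single-member predictors needs $\Omega(k/\epsilon^2)$ examples for either task.*

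*Proof.* Let $\gamma=32\epsilon$ and $\sigma\in\{\pm1\}^k$. Draw a block $i\in[k]$ uniformly. Draw $s=0$ with probability $1/2$, and $s=\pm1$ with probability $(1\pm\sigma_i\gamma)/4$. The input is $(e_i,se_i)$. The label is uniform on $[0,1]$ if $s=0$, and is $0$ otherwise. The predictor $[0,\,1-\sigma_is]$ belongs to $\mathcal F_{\rm lin}$. It has error $0$ and size $B=1-\gamma/2$.

Fix a member of $\mathcal F_{\rm lin}$ and a set of inputs on which it is replaced by $\emptyset$. We claim that there is $\theta_i\in[-1,1]$, not depending on $\sigma$, such that conditionally on block $i$,
$$\mathrm{size}+8\,\mathrm{err}\ge1+\sigma_i\theta_i\gamma/2. \tag{11}$$
If any of the three intervals in the block is empty, the error is at least $1/8$, and we take $\theta_i=0$. Otherwise the lengths have the form $w_0(1+\theta_is)$ with $|\theta_i|\le1$. The size is then $w_0(1+\sigma_i\theta_i\gamma/2)$ and the error is at least $(1-w_0)_+/2$, which gives Eq. (11). By averaging, Eq. (11) holds for every single-member predictor.

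Success implies $\mathrm{size}+8\,\mathrm{err}\le1-\gamma/4$, and therefore $\frac1k\sum_i\sigma_i\theta_i\le-1/2$. Let $\sigma$ be uniform. Since $\delta\le1/8$, some $i$ satisfies $\mathbb E[\sigma_i\theta_i]\le-1/4$.

Two distributions that differ only in $\sigma_i$ have KL divergence $O(\gamma^2/k)$. By Pinsker's inequality, $|\mathbb E[\sigma_i\theta_i]|=O(\gamma\sqrt{m/k})$. Hence $m=\Omega(k/\epsilon^2)$. ∎

## 6 Discussion

The VC dimension studied in [16] suffices to control both error and size, with no slack in the size, provided that the learner goes beyond ERM.

The upper bounds use very little about intervals. They need a 0/1-loss, a finite nonnegative cost that can be computed without the label, and some prediction of cost zero. They therefore also apply to label sets with a budget on cardinality, to regions with a budget on volume, and to classifiers with a budget on abstentions.

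Two limitations remain. The bounds are optimal in the worst case over classes, and particular classes may be easier. Our rules also involve combinatorial problems of the kind shown to be NP-hard in [16]. We do not know whether the rate of Theorem 6 can be reached in polynomial time for linear intervals with $\alpha=0$.

# Supplementary Material

Both proofs use the reverse filtration $\mathcal H_t$, generated by the unordered collection $U_t$ and by $z_{t+1},\dots,z_{2n}$. Given $\mathcal H_t$, the order of $U_t$ is uniformly random.

## A Proof of Lemma 1

For the single value $t=n$, the statement is the theorem of Li, Long and Srinivasan [12], in the form given in [10]. Choose $C$ so that it holds with $\lambda/2$ and $\delta/2$.

Suppose the inequality with $\lambda$ fails for some $t\in[n,2n]$, and let $T$ be the largest such $t$. This is a stopping time for the reverse filtration. Condition on $\mathcal H_T$ and choose a violating set $A$. Write $s=\max\{D(A),\rho\}$ and $|D_T(A)-D(A)|=us$, so that $u>\lambda$.

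The first $n$ points are drawn without replacement from $U_T$. Hence $D_n(A)$ has conditional mean $D_T(A)$ and conditional variance at most $D_T(A)/n\le(1+u)s/n$. By Chebyshev's inequality,
$$\mathbb P\big[\,|D_n(A)-D_T(A)|\ge us/2\ \big|\ \mathcal H_T\big]\le\frac{4(1+u)}{nu^2s}\le\frac{8}{n\lambda^2\rho}\le\frac12 .$$
So with conditional probability at least $1/2$, the inequality with $\lambda/2$ fails at time $n$. That event has probability at most $\delta/2$, and the lemma follows. ∎

## B Proof of Lemma 2

Let $X_t=\phi(z_t;U_t)$, and let $\bar X$ be the average of $X_t$ over $n<t\le2n$. Define
$$a_t=\mathbb E[X_t\mid z_1,\dots,z_{t-1}],\qquad a'_t=\mathbb E[X_t\mid\mathcal H_t]=\frac1t\sum_{z\in U_t}\phi(z;U_t).$$
The averages of $a_t$ and $a'_t$ are $\mathrm{Pop}[\phi]$ and $\mathrm{Pool}[\phi]$, respectively.

If $X\in[0,1]$ has mean $a$ and $|s|\le1$, then $\mathbb Ee^{sX}\le e^{(e^s-1)a}\le e^{(s+s^2)a}$. Conditioning forward in $t$ gives
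$$\mathbb E\exp\sum_t\big(sX_t-(s+s^2)a_t\big)\le1 .$$
Since $X_t$ is $\mathcal H_{t-1}$-measurable, conditioning backward gives the same inequality with $a'_t$.

Take $s=\pm\theta/4$ and apply Markov's inequality four times. Except with probability $4e^{-\theta\epsilon n/16}$,
$$|\bar X-\mathrm{Pop}[\phi]|\le\tfrac\theta4\mathrm{Pop}[\phi]+\tfrac\epsilon4,\qquad|\bar X-\mathrm{Pool}[\phi]|\le\tfrac\theta4\mathrm{Pool}[\phi]+\tfrac\epsilon4 .$$
Thus $\Delta=|\mathrm{Pop}[\phi]-\mathrm{Pool}[\phi]|$ satisfies $\Delta\le\frac\theta4(2\,\mathrm{Pool}[\phi]+\Delta)+\frac\epsilon2$. Since $\theta\le1$, this implies Eq. (3). ∎
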